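# A Logarithmic Slope Removes Distant Spurious Memories from a Nonmonotonic Network Loaded Beyond the Conventional Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The autocorrelation memory with output function* $\operatorname{sgn}(u)-ku$ *has been studied mainly at the slope* $k=n/m$, *where n neurons store m random patterns. We ask how large a slope* $k<n/m$ *is needed to remove the spurious memories. The answer changes abruptly at the conventional absolute capacity* $n/(2\log n)$. *The following hold with probability tending to one. If* $3\le m\le(1-\delta)n/(2\log n)$, *spurious memories survive at slopes of order* $n/m$. *If* $(1+\delta)n/(2\log n)\le m\le a_0n$, *where* $a_0(\delta)$ *is small, then any slope above a constant times* $\log(n/m)$ *leaves no equilibrium more than* $\delta n$ *bits away from the memorized patterns and their reversals. In the latter case there are exactly* $2m$ *equilibria if also* $k\ge(\sqrt2+\delta)\lambda$, *and none if* $k\le(1-\delta)\lambda$, *where* $\lambda^2=2m\log n/n$. *We also show that the best absolute capacity with* $0<k<n/m$ *is asymptotically* $n/(2\log n)^{1/3}$. *We do not prove that a logarithmic slope is necessary.*

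**Keywords**—Associative memory, Nonmonotonic neuron, Spurious memory, Absolute capacity, Mixture state.

## 1. INTRODUCTION

The conventional autocorrelation memory holds about $n/(2\log n)$ random patterns without error (McEliece, Posner, Rodemich, & Venkatesh, 1987). It also has unwanted equilibria of two kinds. Some are mixtures of a few patterns (Amit, Gutfreund, & Sompolinsky, 1985; Gayrard, 2025). Others involve many patterns and are exponentially numerous (Gardner, 1986; Komlós & Paturi, 1988).

Morita (1993) found in simulations that nonmonotonic neurons raise the capacity and suppress the spurious memories. Yoshizawa, Morita, and Amari (1993) analyzed the output function $\operatorname{sgn}(u)-ku$ at $k=n/m$ and estimated a capacity of order $n$. At that slope the sign pattern of an equilibrium lies in the span of the memorized patterns, so a theorem of Odlyzko (1988) excludes spurious memories. They remarked that spurious memories become more likely as $k$ decreases, but did not say when they return.

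Later studies used mean-field methods (Shiino & Fukai, 1993; Kabashima & Mimura, 2025), or two-stage neurons, for which Yanai and Amari (1996) obtained a capacity of order $n/\sqrt{\log n}$. We know of no result that controls all the equilibria for $k<n/m$.

This paper asks how much of the slope $n/m$ is really needed. Beyond the conventional capacity its logarithm is enough, up to a constant factor (Theorem 8). For example, let $m\sim cn/(2\log n)$. If $c<1$, spurious memories survive at slopes of order $\log n$. If $c>1$, a slope of order $\log\log n$ leaves only the memorized patterns and their reversals, all exponentially stable. We also determine when a memorized pattern is stored (Theorem 6), and find that linear capacity does not extend to any slope below $n/m$.

The slope forces a gap of half-width $km/n$ in certain effective fields. At a logarithmic slope this gap is far narrower than the crosstalk, which has size $\sqrt{m/n}$, so a law of large numbers cannot detect it. We first prove that only $\exp\{(\log n)^{O(1)}\}$ states have such a gap. These are few enough to be tested against a small group of neurons held in reserve.

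## 2. THE PIECEWISE LINEAR MODEL

Let $S=[s^{(1)}\cdots s^{(m)}]$ be an $n\times m$ matrix of independent fair signs, with rows $r_1,\dots,r_n$. Put $a=m/n$. The network is

$$\frac{du}{dt}=-u+W(\operatorname{sgn}u-ku),\qquad W=\frac1nSS^\top-aI, \tag{1}$$

where $\operatorname{sgn}0=1$. As in Yoshizawa et al. (1993), an equilibrium is a zero of the right-hand side, and its pattern is $\operatorname{sgn}u$. A memorized pattern is *stored* if it is the pattern of an equilibrium. An equilibrium whose pattern is none of the $\pm s^{(\mu)}$ is a *spurious memory*.

Throughout, $m$ and $k$ are nonrandom functions of $n$, and $0<k<n/m$. (For $m<n$ and $k>n/m$ the linearization is unstable.) We write

$$\kappa=ka,\qquad \varepsilon=\frac{1-\kappa}{k},\qquad \lambda=\sqrt{2a\log n},\qquad L=\log\frac1a,\qquad G=\frac1nS^\top S .$$

An event holds *with high probability* if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. The letter $P$ refers to a fresh uniform vector $r\in\{\pm1\}^m$, and $P_n$ to the empirical distribution of the rows. Distances between patterns are Hamming distances, and $|\cdot|$ is the Euclidean norm of a vector.

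## 3. EQUILIBRIUM STATES

For $\sigma\in\{\pm1\}^n$ define

$$H=S(S^\top S+n\varepsilon I)^{-1}S^\top,\qquad h_i(\sigma)=\sigma_i(H\sigma)_i .$$

Up to a factor, $H$ is the matrix of the unlearning rule (Dotsenko, Yarunin, & Dorotheyev, 1991). Here it arises from the neurons, with the weights unchanged. Yanai and Amari (1996) noted a similar link with orthogonal learning. We call $\sigma$ *admissible* if $h_i(\sigma)\ge\kappa$ for all $i$.

THEOREM 1. *Each pattern belongs to at most one equilibrium, and the pattern of an equilibrium is admissible. If $h_i(\sigma)>\kappa$ for all $i$, then $\sigma$ is the pattern of an exponentially stable equilibrium.*

*Proof.* Where $\operatorname{sgn}u=\sigma$, eqn (1) is affine with matrix $-(I+kW)=-k(SS^\top/n+\varepsilon I)$. This matrix is negative definite, and $(I+kW)^{-1}=(I-H)/(1-\kappa)$. The rest point of the affine system solves $(I+kW)(\sigma-ku)=\sigma$. Hence $ku=(H\sigma-\kappa\sigma)/(1-\kappa)$, and it remains to compare signs. ■

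The same calculation shows that if $\operatorname{sgn}u(t)$ is eventually constant, its final value is admissible. All our nonexistence results are proved for admissible patterns.

## 4. ESTIMATES OF THE STATES WITH A GAP

Call $\xi\in\mathbb R^m$ a *solution with gap $t$* if

$$(G+\varepsilon I)\xi=\frac1nS^\top\operatorname{sgn}(S\xi),\qquad |r_i\cdot\xi|\ge t\quad(i=1,\dots,n). \tag{2}$$

An admissible $\sigma$ gives a solution with gap $\kappa$ and $S\xi=H\sigma$. Let $K_0$ be a large absolute constant, fixed in Appendix B, and put $g=K_0aL$. The main range of parameters is

$$a\to0,\qquad m\ge(1+\delta)\frac{n}{2\log n},\qquad 4K_0L\le k<\frac nm, \tag{3}$$

with $\delta>0$ fixed. In this range $\varepsilon\to0$ and $\kappa\ge4g$.

### 4.1. Estimate of Their Number

THEOREM 2. *If $a\to0$, $\varepsilon\to0$ and $a\ge1/(2\log n)$, then w.o.p. there are at most $\exp\{(\log n)^{O(1)}\}$ solutions with gap $2g$.*

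*Proof.* See Appendix B.

### 4.2. Estimate of the Probability of the Gap

Uniform convergence shows only that a slab containing no row has probability $O(aL)$. Theorem 2 allows a much better bound for the slabs that come from solutions.

THEOREM 3. *Under (3), w.o.p. every solution with gap $4g$ satisfies $P(|\xi\cdot r|<2g)\le n^{-1/3}$.*

*Proof.* See Appendix C.

### 4.3. Reduction to Mixtures

For $f:\{\pm1\}^m\to\{\pm1\}$ put

$$b=\mathbb E[f(r)r],\qquad \gamma(f)=\min_r f(r)\,b\cdot r,\qquad v(f)=1-|b|^2,\qquad \sigma^f_i=f(r_i).$$

We call $f$ a *rule* if $\gamma(f)>0$, in which case $f(r)=\operatorname{sgn}(b\cdot r)$. These are solutions of the zero-temperature equations of Amit et al. (1985). A rule is *pure* if $f=\pm r_\mu$, and *mixed* otherwise.

If $b_\mu\ne0$, reversing $r_\mu$ changes $f$ somewhere, so $|b_\mu|\ge\gamma$. A rule therefore depends on at most $\gamma^{-2}$ coordinates. Every mixed rule satisfies

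$$\gamma\le\tfrac12,\qquad v\ge\gamma^2. \tag{4}$$

Indeed, $|b_\mu|+|b_\nu|\le\mathbb E|r_\mu+r_\nu|=1$ for $\mu\ne\nu$, so some $\beta=|b_\mu|$ lies in $[\gamma,\frac12]$. The discrete derivative of $f$ in $r_\mu$ takes only the values $0$ and $\operatorname{sgn}b_\mu$, so its variance is $\beta(1-\beta)\ge\gamma^2$. By Parseval's identity this variance is at most $v$.

THEOREM 4. *Assume (3). For each $\rho>0$ there is $y>0$ such that w.o.p. every admissible pattern lies within $\rho n$ of some $\pm s^{(\mu)}$, or within $o(n)$ of $\sigma^f$ for a mixed rule with $\gamma(f)\ge y$.*

*Proof.* See Appendix D.

## 5. MIXTURES AND MEMORIZED PATTERNS

The crosstalk on $\sigma^f$ has variance about $av$, so its extreme values are about $\pm\lambda\sqrt v$. By (4), it exceeds the margin of every mixed rule once $\lambda>1$. The majority of three coordinates has $\gamma=\sqrt v=\frac12$, so the value $1$ cannot be lowered.

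THEOREM 5. (a) *If $m\ge3$, $k\to\infty$ and $\limsup(2\kappa+\lambda)<1$, then with high probability $\operatorname{sgn}(s^{(1)}+s^{(2)}+s^{(3)})$ is the pattern of a stable spurious memory.*

(b) *Assume (3). For each $y>0$ there is $\rho>0$ such that w.o.p. no admissible pattern lies within $\rho n$ of $\sigma^f$ for any mixed rule with $\gamma(f)\ge y$.*

*Proof.* See Appendix F.

THEOREM 6. *Let $\limsup a<1$, $0<k<n/m$ and $\delta>0$.*

(a) *If $1+k\ge(1+\delta)\lambda$, a given memorized pattern is stored with high probability. If $1+k\ge(\sqrt2+\delta)\lambda$, all of them are. The equilibria are exponentially stable.*

(b) *If $1+k\le(1-\delta)\lambda$, then w.o.p. no memorized pattern is stored.*

*Proof.* See Appendix G.

As $k\to0$ this gives the conventional capacity. Comparing $\lambda$ with the upper limit $1/a$ of the slope gives the following.

COROLLARY 7. *The largest number of patterns for which some slope $0<k<n/m$ stores a given pattern with high probability is asymptotically $n/(2\log n)^{1/3}$.*

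In particular, for fixed $a\in(0,1)$, w.o.p. no pattern is stored, however close $k$ is to $n/m$ from below. Yoshizawa et al. (1993, Section 6) reached the opposite conclusion by an argument that replaces a simplex with a circular cone.

## 6. DISAPPEARANCE OF THE SPURIOUS MEMORIES

THEOREM 8. *There is an absolute constant $K$ with the following property. For every $\delta>0$ there is $a_0>0$ such that, if*

$$(1+\delta)\frac{n}{2\log n}\le m\le a_0n,\qquad K\log\frac nm\le k<\frac nm,$$

*then the following hold with high probability.*

(a) *The pattern of every equilibrium lies within $\delta n$ of some $\pm s^{(\mu)}$.*

(b) *If $k\ge(\sqrt2+\delta)\lambda$, there are exactly $2m$ equilibria. Their patterns are the $\pm s^{(\mu)}$, and all are exponentially stable.*

(c) *If $k\le(1-\delta)\lambda$, there is no equilibrium.*

*Proof.* See Appendix H.

By Theorem 5(a), the constant in the lower limit on $m$ is best possible. Slopes satisfying (b) exist for $m$ up to $(1-o(1))n/(4\log n)^{1/3}$, as $\delta$ can be taken small.

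When $m\gg n(\log\log n)^2/\log n$ we have $\lambda\gg L$. Any slope large enough to store the patterns then exceeds $KL$. At these loads the two effects found by Morita are linked: storing the patterns forces the distant spurious memories to disappear.

## 7. CONCLUDING REMARK

The slope needed to remove the spurious memories falls from order $n/m$ to at most order $\log(n/m)$ as the load crosses $n/(2\log n)$. We have not proved a matching lower bound above that load. Gardner's (1986) mean count for $k=0$ is about $\exp\{\frac12m\log(n/m)\}$, and heuristically the gap costs a factor of about $e^{-km}$. This suggests that the critical slope is asymptotic to $\frac12\log(n/m)$.

For $\lambda\lesssim k\lesssim\sqrt2\lambda$, Theorem 8 leaves open the existence of slightly corrupted copies of the memorized patterns. Our results also do not exclude oscillating attractors, or generalized rest points at which $\operatorname{sgn}0$ is given a value inside $(-1,1)$.

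## APPENDIX

### A. Standard Estimates

Besides Hoeffding's inequality we use the following results.

**Singular values** (Vershynin, 2018, Theorem 4.6.1). Let an $N\times d$ matrix have independent, centered, isotropic rows of bounded subgaussian norm. With probability at least $1-2e^{-t^2}$, its singular values are within $C(\sqrt d+t)$ of $\sqrt N$.

Thus, if $a\to0$, w.o.p. $\|G-I\|=o(1)$, and every solution of (2) has $|\xi|\le2$. Suppose also that $m\ge\log^2n$, and let $S_F$ consist of the rows in a set $F$. A union bound with $t^2=m+2|F|\log(en/|F|)$ gives, w.o.p. for all nonempty $F$,

$$\|S_F\|^2/n,\ \ \|H_{FF}\|\ \le\ \chi(|F|/n),\qquad \chi(p)=C_0\{a+p\log(e/p)\}. \tag{A.1}$$

We take $K_0\ge8C_0$, so that $\chi(a)\le g/4$. Note also that $|Hx|^2\le x^\top Hx$.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1). Intersections of two affine half-spaces cut out $e^{O(mL)}$ subsets of any $2n$ points. Hence, under the same assumptions, w.o.p. all such sets $A$ satisfy

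$$|P_n(A)-P(A)|\le C\big(\sqrt{P(A)\,aL}+aL\big). \tag{A.2}$$

**Cramér's theorem** (see Chen, Fang, & Shao, 2013, Section 4). Let $X$ be a weighted sum of independent signs, with variance $s^2$ and weights at most $\beta s$ in modulus. Let $\bar\Phi$ be the standard normal tail. Then $\Pr(X\ge xs)/\bar\Phi(x)\to1$, uniformly for $x\ge0$ as $(1+x)^3\beta\to0$.

**Talagrand's inequality** (Vershynin, 2018, Theorem 5.2.16). A convex $1$-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$.

**The Hanson–Wright inequality** (Vershynin, 2018, Theorem 6.2.1, with polarization). If $(X_i,Y_i)$ are i.i.d., bounded and centered, and $B$ is an independent symmetric matrix with $\|B\|\le1$, then w.o.p.

$$X^\top BY=\mathbb E[X_1Y_1]\operatorname{tr}B+O(\sqrt n\log n). \tag{A.3}$$

**Yurinskii's coupling** (a case of Pollard, 2002, Chapter 10, Theorem 10). Let $X_j\in\mathbb R^2$ be independent and centered, with $\sum\mathbb E|X_j|^3=O(\iota)$ and $\iota\to0$. Their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance exceeds $\iota^{1/5}$ with probability $O(\iota^{1/5})$.

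Splitting a linear form into a few large terms and a nearly Gaussian remainder, as we do below, is a standard device for threshold functions (e.g., Servedio, 2007).

### B. Proof of Theorem 2

In this appendix the constants $C$ do not depend on $K_0$.

*Step 1: Labels.* Put $\iota=a^{5K_0+15}$. The *label* of a vector $\xi$ with $|\xi|\le2$ consists of:

- the set $J=\{\mu:|\xi_\mu|>\iota\}$;
- the coordinates in $J$, rounded toward zero to multiples of $\iota^2$;
- the norm of the remaining coordinates, rounded down to a multiple $\tau$ of $\iota$.

Since $|J|\le4\iota^{-2}$ and $1/a\le2\log n$, there are $\exp\{(\log n)^{O(1)}\}$ labels. We show that w.o.p. no two solutions with gap $2g$ share a label.

For each label, consider the vectors that equal the rounded values on $J$, and whose remaining coordinates are bounded by $\iota$ and have norm exactly $\tau$. Choose an $a^5$-net inside this set, with at most $(5a^{-5})^m$ points. Every vector with this label is within $3\iota+a^5\le2a^5$ of the net.

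*Step 2: Two solutions with one label.* Let $\xi\ne\xi'$ be such solutions. Let $e$ be the difference of their sign vectors, $F$ its support, and $\zeta=\xi-\xi'$. By (2), $F\neq\emptyset$ and

$$e^\top He=2\sum_{i\in F}|r_i\cdot\zeta|=n\,\zeta^\top(G+\varepsilon I)\zeta=(1+o(1))\,n|\zeta|^2. \tag{B.1}$$

Each $|r_i\cdot\zeta|$ in the sum is at least $4g$, so $\|H_{FF}\|\ge2g$. Then (A.1) gives $|F|>m$, and (B.1) gives $|\zeta|^2\ge4ga$.

Let $z,z'$ be net points within $2a^5$ of $\xi,\xi'$, and put $d=|z-z'|$. The slab $|\xi\cdot r|<2g$ contains no row. By (A.2) and Chebyshev's inequality,

$$d^2\ge ga,\qquad P(|z\cdot r|<g)\le CaL. \tag{B.2}$$

Define $X(r)=|(z-z')\cdot r|$ if $z\cdot r$ and $z'\cdot r$ have opposite signs and moduli at least $g$, and $X(r)=0$ otherwise. Passing to the net points changes a field by more than $g$ on only $O(a^8n)$ rows. By the Cauchy–Schwarz inequality, $\sum_iX(r_i)\ge\sum_F|r_i\cdot\zeta|-O(a^4n)$. Since $d^2\ge a^2$, eqn (B.1) gives

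$$\sum_iX(r_i)\ge nd^2/4. \tag{B.3}$$

*Step 3: An exponential moment.* Fix two points of one net satisfying (B.2), and put $\vartheta=g/(2d^2)$. We claim that

$$\mathbb E e^{\vartheta X(r)}\le1+CaL. \tag{B.4}$$

Let $V$ be the common contribution of $J$ to $z\cdot r$ and $z'\cdot r$. Use Yurinskii's coupling to replace the two remainders by a Gaussian pair $(U,U')$ independent of $V$. Define $\tilde X$ from $(V+U,V+U')$ in the same way as $X$, with $g/2$ in place of $g$.

Outside an event of probability $O(a^{K_0+3})$ we have $X\le\tilde X+2a^{K_0+3}$. Moreover $\vartheta\le1/(2a)$ and $\mathbb Ee^{2\vartheta X}\le2e^{2\vartheta^2d^2}\le2a^{-K_0/2}$. Applying Cauchy–Schwarz on the exceptional event,

$$\mathbb Ee^{\vartheta X}\le e^{a^2}\,\mathbb Ee^{\vartheta\tilde X}+O(a).$$

Both $U$ and $U'$ have variance $\tau^2\ge d^2/4$. The density $q$ of $V+U$ is a mixture of normal densities of that variance, so $q(x)+q(-x)\ge2q(0)e^{-x^2/2\tau^2}$. Integrate over $0<x<\min(g,d)/2$, and use (B.2) and the coupling. This gives

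$$q(0)\min(g,d)\le CaL. \tag{B.5}$$

Since the variances are equal, $\Delta=U-U'\sim N(0,d^2)$ is independent of $B=V+(U+U')/2$. The two signs differ on the event $\Omega=\{|\Delta|>2|B|\}$. Gaussian integration by parts gives

$$\mathbb E[\Delta\operatorname{sgn}(V+U)]=-\mathbb E[\Delta\operatorname{sgn}(V+U')]=d^2q(0),$$

so $\mathbb E[|\Delta|;\Omega]=d^2q(0)$. The conditional probability of $\Omega$ increases with $|\Delta|$. Therefore $\Pr(\Omega)\le d^2q(0)/\mathbb E|\Delta|\le2dq(0)$.

Now $\tilde X=|\Delta|$ on $\{|\Delta|\ge2|B|+g\}$, and $\tilde X=0$ elsewhere. The density $\varphi$ of $\Delta$ satisfies $e^{\vartheta(x+g)}\varphi(x+g)\le\varphi(x)$ for $x\ge0$. Substitute $|\Delta|=x+g$ and use $e^t-1\le e^t\min(1,t)$. We obtain

$$\mathbb Ee^{\vartheta\tilde X}-1\le\mathbb E\big[\min\{1,\vartheta(|\Delta|+g)\};\Omega\big]\le q(0)\min\Big\{2d,\ \frac g2+\frac{g^2}d\Big\}\le2q(0)\min(g,d).$$

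With (B.5) this proves (B.4).

By Markov's inequality, (B.3) has probability at most $\exp\{-(K_0/8-C)mL\}$. There are at most $e^{12mL}$ pairs, counting all labels. Taking $K_0$ large completes the proof. ■

### C. Proof of Theorem 3

Let $\mathcal B$ be the event that some solution with gap $4g$ has $P(|\xi\cdot r|<2g)>n^{-1/3}$. For such a solution put $\sigma=\operatorname{sgn}(S\xi)$ and $\psi=\sigma-S\xi=(I-H)\sigma$. Then $|\psi|^2\le n$.

Let $\ell=\lceil n^{2/5}\rceil$. At least half of the sets $N$ of $\ell$ rows satisfy $|\psi_N|^2\le2\ell$. Fix $N$ to be the last $\ell$ rows, and let $\mathcal B'$ be the event that a solution as above exists with $|\psi_N|^2\le2\ell$. Since the rows are exchangeable, $\Pr(\mathcal B)\le2\Pr(\mathcal B')$.

Let $O$ be the set of the other rows. Put $R=(S_O^\top S_O+n\varepsilon I)^{-1}$ and $\hat\xi=RS_O^\top\sigma_O$. By (2),

$$\xi-\hat\xi=RS_N^\top\psi_N .$$

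W.o.p. $\|R\|\le2/n$. By Hoeffding's inequality, w.o.p. also $|r_i^\top Rr_j|\le n^{-1/2}\log n$ for all $j\in N$ and $i\ne j$. The terms with $j\ne i$ therefore contribute at most $2\ell n^{-1/2}\log n=o(g)$ to $r_i\cdot(\xi-\hat\xi)$. For $i\in N$ we have $0\le r_i^\top Rr_i\le2a=o(g)$ and $\sigma_i\psi_i\le1$. It follows that

$$\sigma_i\,r_i\cdot\hat\xi\ge3g\qquad(i=1,\dots,n).$$

Also $|\xi-\hat\xi|=O(\sqrt{\ell/n})$, so Hoeffding's inequality gives $P(|\hat\xi\cdot r|<3g)\ge\frac12n^{-1/3}$.

Thus $\hat\xi$ is a solution with gap $3g$ for the matrix $S_O$ and the parameter $n\varepsilon/(n-\ell)$. By Theorem 2, w.o.p. there are $\exp\{(\log n)^{O(1)}\}$ such solutions, and they are determined by $S_O$. Given $S_O$, the rows in $N$ all avoid a specified slab of probability at least $\frac12n^{-1/3}$ with probability at most $\exp(-\frac12n^{1/15})$. A union bound completes the proof. ■

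### D. Proof of Theorem 4

LEMMA D.1. *For $y,\rho>0$ there is $\eta>0$, independent of $m$, with the following property. Suppose that $|\xi|\le2$, that $P(|\xi\cdot r|<y)\le\eta$, and that $|\xi_\mu-\mathbb E[r_\mu\operatorname{sgn}(\xi\cdot r)]|\le\eta$ for all $\mu$. Then $P(\operatorname{sgn}(\xi\cdot r)\ne f(r))\le\rho$ for some rule with $\gamma(f)\ge y$.*

*Proof.* Take counterexamples with $\eta\to0$. Arrange that $\xi_1\ge\xi_2\ge\dots\ge0$, and append zeros. Along a subsequence, $\xi_j\to b_j$ for each $j$ and $|\xi|^2\to|b|^2+\tau^2$. Since $\xi_j\le2/\sqrt j$, Lindeberg's theorem shows that $(r_j,\xi\cdot r)$ converges in law to $(r_j,Y)$. Here $Y=\sum b_jr_j+\tau Z$, with $Z$ an independent standard normal variable.

We have $|Y|\ge y$ almost surely. Hence $\tau=0$, $|\xi-b|\to0$, and $b_j=\mathbb E[r_j\operatorname{sgn}Y]$. If $b_j<y$, reversing $r_j$ almost surely preserves the sign of $Y$, so $b_j=0$. Thus $b$ has finite support, and $\operatorname{sgn}(b\cdot r)$ is a rule with $\gamma\ge y$. It disagrees with $\operatorname{sgn}(\xi\cdot r)$ with probability at most $|\xi-b|^2/y^2\to0$, a contradiction. ■

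Let $\sigma$ be admissible, let $\xi$ be its solution, and put $Y=\xi\cdot r$. All estimates below hold w.o.p., uniformly in $\sigma$. By (2) and (A.2), the last hypothesis of Lemma D.1 holds with $\eta=o(1)$.

Let $J=\{\mu:|\xi_\mu|>\log^{-3}n\}$, so that $|J|\le4\log^6n$. Split $S=[S_1\,S_2]$, $\xi=(\xi^1,\xi^2)$ and $Y=V+U$ according to $J$ and its complement. Put $\tau=|\xi^2|$.

Let $\phi(t)=\max\{-1,\min(1,t/g)\}$. Reversing $r_\mu$ with $\mu\notin J$ changes $\phi(Y)$ by at most $2|\xi_\mu|/g$, and only if $|Y|<2g$. The Poincaré inequality on the cube and Theorem 3 give

$$\mathbb E\operatorname{Var}(\phi(Y)\mid r_J)\le4g^{-2}n^{-1/3}.$$

Since $U$ is symmetric, $\operatorname{sgn}(V)\,\mathbb E[\phi(Y)\mid r_J]\ge0$. So if $|Y|\ge g$ and $\operatorname{sgn}Y\ne\operatorname{sgn}V$, then $\phi(Y)$ differs from its conditional mean by at least $1$. Consequently

$$P(\operatorname{sgn}Y\ne\operatorname{sgn}V)\le n^{-1/4}. \tag{D.1}$$

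Put $\sigma^0=\operatorname{sgn}(S_1\xi^1)$, $e=\sigma-\sigma^0$ and $w=\sigma^0-S_1\xi^1$. By (D.1) and (A.2), $e$ has $O(aLn)$ nonzero entries. By (A.1), $|S^\top e|/n=O(aL^{3/2})=o(\sqrt a)$. Choose $\eta$ so that Lemma D.1 holds for $(\frac34,\frac\rho2)$ with tolerance $17\eta$.

*Case 1: $|w|^2<\eta n$.* The vector $\xi$ minimizes $|\sigma-S\xi|^2+n\varepsilon|\xi|^2$. Comparison with $(\xi^1,0)$ gives $|\sigma-S\xi|^2\le(\eta+o(1))n$. By (A.2), $P(|Y|<\frac34)\le17\eta$. The rule supplied by Lemma D.1 is pure by (4). By (A.2) again, $\sigma$ is within $\rho n$ of some $\pm s^{(\mu)}$.

*Case 2: $|w|^2\ge\eta n$.* The vector $w$ lies in the span of $\sigma^0$ and the columns of $S_1$. There are at most $2^{|J|^2+1}$ threshold functions on $J$, so there are $\exp\{(\log n)^{O(1)}\}$ choices of $J$ and $\operatorname{sgn}V$. For each choice the span is independent of $S_2$ and has dimension at most $|J|+1$. Apply the singular value bound, with $t=c\sqrt m$, to $S_2^\top$ on each span. A union bound gives $|S_2^\top w|\ge\frac12\sqrt m\,|w|$.

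Equation (2) implies $(S_2^\top S_2+n\varepsilon I)\xi^2=S_2^\top(w+e)$. Therefore

$$\tau^2\ge\frac{\eta a}5\ge\frac{\eta}{10\log n}.$$

Put $x=\frac12\sqrt{\log n}$. Cramér's theorem applies with $\beta=O(\log^{-5/2}n)$ and gives $P(U\ge x\tau)=n^{-1/8+o(1)}$. By (D.1) and independence,

$$P(|V|<x\tau)\,P(U\ge x\tau)\le n^{-1/4}.$$

Thus $P(|V|<x\tau)=o(1)$. Also $P(|U|>x\tau/2)=o(1)$ and $x\tau/2\ge y:=\sqrt\eta/13$. Hence $P(|Y|<y)=o(1)$. Lemma D.1 and (A.2) place $\sigma$ within $o(n)$ of $\sigma^f$ for a rule, pure or mixed, with $\gamma(f)\ge y$. ■

### E. Three Lemmas on the Crosstalk

For a vector $x$ put $D_t(x)=\{\sum_i(t-x_i)_+^2\}^{1/2}$. This is $1$-Lipschitz in $x$ and nondecreasing in $t$.

LEMMA E.1. *Assume (3). For each $y>0$ there is $\rho>0$ such that the following holds w.o.p. for all $\sigma$ and all $t\in[g,\kappa]$. Put $h=h(\sigma)$ and $A_0=\{i:h_i<\max(y,t)\}$. Suppose that $|A_0|\le m/2$, and that an admissible $\sigma'$ lies within $\rho n$ of $\sigma$. Then $D_t(h)\le5D_0(h)$. If $A_0$ is empty, then $\sigma'=\sigma$.*

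*Proof.* Choose $\rho$ with $\chi(\rho)\le y^2/8$ for large $n$. Let $e=\sigma'-\sigma$ have support $F$. On $F\setminus A_0$ we have $|(He)_i|\ge y$, while $|He|^2\le y^2|F|/2$. So $|F\setminus A_0|\le|F|/2$, which implies $|F\setminus A_0|\le|A_0|$. This proves the last assertion, and shows that $A=A_0\cup F$ has at most $m$ elements.

The vector $x=(\sigma_i(H\sigma')_i)_{i\in A}$ is at most $-t$ on $F$ and at least $t$ elsewhere. Thus $D_t(x)\le2D_0(x)$ and $D_0(x)\ge t\sqrt{|F|}$. By (A.1), $|x-h_A|\le\chi(a)|e|\le\frac12D_0(x)$. Coordinates outside $A$ contribute nothing to $D_t(h)$ or $D_0(h)$. Hence $D_t(h)\le\frac52D_0(x)\le5D_0(h)$. ■

LEMMA E.2. *Let $M$ be a fixed matrix with $\|M\|=O(1)$, $|M_{ij}|\le n^{-1/3}$ for $i\ne j$, and $s_i^2:=\sum_{j\ne i}M_{ij}^2\ge\log^{-2}n$. Let $\sigma$ be uniform, $x_i=\sigma_i(M\sigma)_i$, and $|t|\le\frac12\log n$. Then w.o.p.*

$$D_t(x)=(1+o(1))\bar D_t+O(\log^2n),\qquad \bar D_t^2=\sum_i\mathbb E(t-M_{ii}-s_iZ)_+^2,$$

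*where $Z$ is standard normal.*

*Proof.* Use Cramér's theorem up to $\log n$ standard deviations and Hoeffding's inequality beyond. This gives $\mathbb ED_t(x)^2=(1+o(1))\bar D_t^2+o(1)$.

Let $D^*$ be the distance from $x$ to the cube $[t,\log n]^n$. W.o.p. $D^*=D_t(x)$, and the two second moments differ by $o(1)$. If $[t,\log n]$ has midpoint $c$ and half-length $l$, then $D^*$ is the norm of the vector with entries $(|(M\sigma)_i-c\sigma_i|-l)_+$. This is a convex, $O(\log n)$-Lipschitz function of $\sigma\in\mathbb R^n$. By Talagrand's inequality, w.o.p. it is within $O(\log^2n)$ of its root mean square. ■

Suppose that $t'<t\le\min_iM_{ii}$, and put $y_i=(M_{ii}-t)/s_i$. Elementary normal estimates, including $\bar\Phi(y+w)\le e^{-yw}\bar\Phi(y)$ for $y,w\ge0$, give

$$\sum_is_i^2\,\bar\Phi(y_i+1)\le\bar D_t^2\le\sum_is_i^2e^{-y_i^2/2},\qquad \bar D_{t'}^2\le\bar D_t^2\,\max_ie^{-(t-t')y_i/s_i}. \tag{E.1}$$

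Now split $S=[S_1\,S_2]$, where $S_1$ has a bounded number $p$ of columns. Let $H'$ be formed from $S_2$ as $H$ is from $S$, with the same $\varepsilon$. Minimize $|\sigma-S\xi|^2+n\varepsilon|\xi|^2$ first over the coordinates of $S_2$. This gives

$$H\sigma=S_1\beta+H'(\sigma-S_1\beta),\qquad \{S_1^\top(I-H')S_1+n\varepsilon I\}\beta=S_1^\top(I-H')\sigma. \tag{E.2}$$

We put $\theta=\operatorname{tr}(I-H')/n$, which lies in $[1-a,1]$.

LEMMA E.3. *Let $a\to a_\infty\in[0,1)$. W.o.p. the matrix $(1+\varepsilon)H'$ has bounded norm, nonnegative diagonal entries $O(a)$, and off-diagonal entries $O(\sqrt{a/n}\log n)$. In every row, the squares of the off-diagonal entries sum to $(1+o(1))(m-p)/n$ if $a_\infty=0$, and to at least a positive constant if $a_\infty>0$.*

*Proof.* Let $q_j$ be the rows of $S_2$. Put $G_i=\frac1n\sum_{j\ne i}q_jq_j^\top$ and $R_i=(G_i+\varepsilon I)^{-1}$. By the Sherman–Morrison formula,

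$$H'_{ij}=\frac{q_i^\top R_iq_j}{n+q_i^\top R_iq_i},\qquad \sum_{j\ne i}H_{ij}'^2=\frac{n\,q_i^\top R_iG_iR_iq_i}{(n+q_i^\top R_iq_i)^2}.$$

If $a_\infty=0$, the spectra of all the $G_i$ tend to $1$ w.o.p. If $a_\infty>0$, they stay in a compact subset of $(0,\infty)$ w.o.p. (Rudelson & Vershynin, 2009, Theorem 1.1). The same then holds for $(1+\varepsilon)R_i$. For $j\ne i$ the vector $R_iq_j$ is independent of $q_i$, so Hoeffding's inequality bounds $H'_{ij}$. Finally, $\|(1+\varepsilon)H'\|\le\max(1,\|G\|)$. ■

### F. Proof of Theorem 5

In both parts $a\to0$ and $\varepsilon\to0$. The rules with $\gamma\ge y$ are polynomially many, and of finitely many types up to permutation of the coordinates. So it suffices to treat one mixed rule $f$.

Let $S_1$ consist of the $p$ columns on which $f$ depends, and let $\sigma=\sigma^f$. Put $\ell_i=|b\cdot r_i|\ge\gamma$ and $\Lambda=\operatorname{diag}(\ell_i)$, so that $S_1b=\Lambda\sigma$. By (E.2) and (A.3), w.o.p.

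$$\beta=\omega b+O(n^{-1/2}\log n),\qquad \omega=\frac{\theta}{\theta+\varepsilon}\to1 .$$

By Hoeffding's inequality, w.o.p. the entries of $(I-H')S_1$ are at most $\log n$ in modulus. Hence, uniformly in $i$,

$$h_i(\sigma)=\sigma_i(M\sigma)_i+O(n^{-1/2}\log^2n),\qquad M=\omega\Lambda+H'(I-\omega\Lambda). \tag{F.1}$$

Since $f$ is odd, $\sigma$ is uniform given $S_2$ and $\Lambda$, which determine $M$. Since $\mathbb E\ell_j=\mathbb E\ell_j^2=|b|^2$, we have $\mathbb E(1-\ell_j)^2=v$. Lemma E.3, and Hoeffding's inequality in the variables $\ell_j$, give w.o.p.

$$M_{ii}=\ell_i+o(1),\qquad s_i^2=v\,\frac{m-p}n+o(a).$$

(a) For the majority of three, $\gamma=\frac12$ and $v=\frac14$. Fix $\eta>0$. By (F.1), Hoeffding's inequality and a union bound, with high probability $\min_ih_i\ge\frac12(1-\lambda)-\eta$. This exceeds $\kappa$ if $\eta$ is small, so Theorem 1 applies. With high probability the pattern is none of the $\pm s^{(\mu)}$.

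(b) Here $s_i^2\sim av$, so Lemma E.2 applies. The error in (F.1) changes each $D_t$ by only $O(\log^2n)$. By (E.1), $\bar D_{3\gamma/4}^2\le ne^{-c/a}=o(m)$. Thus w.o.p. only $o(m)$ indices have $h_i<\gamma/2$.

W.o.p. at least $2^{-p}n$ indices have $\ell_i=\gamma$. By (E.1), (4) and $\lambda^2\ge1+\delta$,

$$\bar D_g^2\ge n^{1-\gamma^2/(v\lambda^2)-o(1)}\ge n^{c},\qquad \bar D_0^2\le e^{-cg/a}\,\bar D_g^2=o(\bar D_g^2).$$

So w.o.p. $D_g(h)>5D_0(h)$. Lemma E.1, with $t=g$ and with $y/2$ in place of $y$, excludes every admissible pattern within $\rho n$ of $\sigma^f$. ■

### G. Proof of Theorem 6

Take $S_1=\sigma=s^{(\mu)}$ in (E.2). Put $\Theta=\sigma^\top(I-H')\sigma/n\le1$ and $z_i=\sigma_i(H'\sigma)_i$. Then $\beta=\Theta/(\Theta+\varepsilon)$. Using $1-\kappa=k\varepsilon$, we find

$$h_i=\frac{\Theta+\varepsilon z_i}{\Theta+\varepsilon},\qquad h_i-\kappa=\frac{\varepsilon}{\Theta+\varepsilon}\,\{z_i+k(\Theta-a)\}. \tag{G.1}$$

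Thus $h_i-\kappa$ has the sign of $x_i+(1+k-ka)(\Theta-a)$, where $x_i=(1+\varepsilon)z_i$. By (A.3), w.o.p. $\Theta=\theta+O(n^{-1/2}\log n)$.

(a) The inequalities $\lambda\le1+k<1+1/a$ force $a\to0$. Hence $(1+k-ka)(\Theta-a)\sim1+k$. On the event of Lemma E.3, Hoeffding's inequality gives $\Pr(x_i\le-c\lambda\mid S_2)\le n^{-c^2+o(1)}$ for fixed $c>0$. Take a union bound over $i$ with $c=1+\delta/2$, or over $i$ and $\mu$ with $c=\sqrt2+\delta/2$. Then apply Theorem 1.

(b) Here $\lambda>1$, and we may assume that $a$ converges. Apply Lemma E.2 with $M=(1+\varepsilon)H'$ and $t=-(1+k)$. If $a\to0$, the numbers $y_i$ in (E.1) are at most $(1-\delta+o(1))\sqrt{2\log n}$. Otherwise they are bounded, because $k<1/a$. In either case $\bar D_t\ge n^c$. So w.o.p. some $x_i<-(1+k)$, and $s^{(\mu)}$ is not admissible. A union bound over $\mu$ completes the proof. ■

### H. Proof of Theorem 8

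Let $K=4K_0$. The hypothesis of (b) forces $a\to0$. For (a) and (c) it suffices to prove the assertions w.o.p. under (3). Indeed, if no suitable $a_0$ existed, we could select parameters with $n\to\infty$, $a\to0$ and failure probability above $1/n$. We therefore assume (3).

(a) By Theorems 4 and 5(b), for every fixed $\rho>0$, w.o.p. every admissible pattern is within $\rho n$ of some $\pm s^{(\mu)}$. Since $h(-\sigma)=h(\sigma)$, it remains in (b) and (c) to examine the neighborhoods of the $s^{(\mu)}$.

(b) By Appendix G, with high probability all $h_i(s^{(\mu)})$ exceed $\kappa$, and all $z_i\ge-(\sqrt2+\delta/2)\lambda$. Since $\varepsilon\le1/k$, eqn (G.1) gives

$$h_i(s^{(\mu)})\ge1-\frac{\sqrt2+\delta/2}{\sqrt2+\delta}-o(1).$$

So Lemma E.1 applies with $t=g$, a small constant $y$, and $A_0=\emptyset$. The admissible patterns are therefore exactly the $\pm s^{(\mu)}$. They are distinct because $G$ is nonsingular, and Theorem 1 gives the assertion.

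(c) Fix $\mu$, and apply Lemma E.2 to $z$ with $M=H'$, so that $s_i^2\sim a$. Since $k\to\infty$, eqn (G.1) shows that $h_i<\max(\frac12,\kappa)$ implies $z_i<-2$. By (E.1), w.o.p. the number of such indices is at most $D_{-1}(z)^2=o(m)$.

Suppose that an admissible pattern lies within $\rho n$ of $s^{(\mu)}$. Lemma E.1 then gives $D_\kappa(h)\le5D_0(h)$. By (G.1) and $1/\varepsilon\ge k$,

$$D_{-k(\Theta-a)}(z)\le5D_{-k\Theta}(z).$$

Since $\Theta=\theta+o(a)$, this implies $D_t(z)\le5D_{t'}(z)$, where $t=-k(\theta-2a/3)$ and $t'=t-ka/3$. These two levels depend only on $S_2$.

On the other hand, $|t|\le(1-\delta)\lambda$, so (E.1) gives $\bar D_t\ge n^c$ and $\bar D_{t'}^2\le e^{-ck^2}\bar D_t^2$. By Lemma E.2, w.o.p. $D_t(z)>5D_{t'}(z)$, a contradiction. A union bound over $\mu$, together with (a), shows that no pattern is admissible. ■
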